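# Constant risk of the maximum likelihood estimator with respect to α-divergence as a characterization of Gaussian transformation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a group of transformations acts transitively on a parametric model, the risk of the maximum likelihood estimator with respect to $\alpha$-divergence does not depend on the parameter. We prove the converse for all Gaussian models defined by linear constraints on the concentration matrix, in every dimension. Constancy for the Kullback–Leibler divergence and two other values of $\alpha$ already forces a transitive linear group. The two directions of the Kullback–Leibler divergence alone do not. We also show that the converse fails for curved exponential families: there is a 14-parameter normal model with no transitive symmetry whose risk is constant for every $\alpha$ and every sample size.

MSC(2020) *Subject Classification*: Primary 62H12; Secondary 62B11, 53C30

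## 1 Introduction

Sheena [20] proposed measuring the difficulty of a parametric model by the risk of the maximum likelihood estimator (m.l.e.) under $\alpha$-divergence. For given $\alpha$ and sample size, this assigns a single number to the model exactly when the risk is free of the parameter. That happens for $N_d(0,\Sigma)$, and Lemma 1 of [20] gives the reason: the risk is unchanged by any transformation of the sample space that maps the model onto itself. Two questions follow.

1. Is symmetry the only possible cause of a constant risk?
2. If so, which divergences are needed to detect it?

The Kullback–Leibler divergence cannot detect it. The inverse Gaussian family with known dispersion has Kullback–Leibler risk exactly $1/(2n)$, yet its skewness varies with the mean, so it has no transitive symmetry.

We study these questions for *linear concentration models* (Anderson [1]), which are the centered normal models whose inverse covariance matrix ranges over a linear space. They include all Gaussian graphical models, the colored graphical models with equal concentrations [14], and matrix realizations of all homogeneous cones [12]. Theorem 1 says that in this class symmetry is the only cause, and that three values of $\alpha$ detect it. Theorem 2 says that the answer to the first question is negative for curved normal models.

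Two lines of earlier work are closest. The first concerns exact saddlepoint approximations. Daniels [9] and Blæsild and Jensen [7] showed that the one-parameter exponential families with this property are the normal, gamma and inverse Gaussian families. Bartlett et al. [6] and Harremoës [13] related the property to the constancy of an integral like (3) below.

The second line starts from an algebraic structure and derives exact distribution theory. It includes exponential transformation models [4], Wishart laws on homogeneous cones [2, 12] and block-Cholesky spaces [8]. The graphs whose models have a transitive linear group are known [10, 16], and Tamano [21] studies which polynomials in an unrestricted covariance matrix give exact ratio pivots. Here we assume no graph, group or block structure, and recover the group from the risk.

We do not settle the first question for arbitrary non-curved exponential families. Nor do we know whether the $n^{-2}$ term of the risk alone suffices in Theorem 1.

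The setting is as follows. Let $L$ be a $p$-dimensional linear space of real symmetric $d\times d$ matrices whose set $L_+$ of positive definite elements is not empty. The model is
$$\mathcal P=\{N_d(0,K^{-1})\mid K\in L_+\}.$$
For $n\ge d$ observations put $S=n^{-1}\sum_a X_aX_a^t$. The m.l.e. $\hat K$ is the unique element of $L_+$ satisfying
$$\operatorname{tr}(A\hat K^{-1})=\operatorname{tr}(AS)\qquad(A\in L).\tag{1}$$
With $\alpha'=(1-\alpha)/2$, the divergence and the risk are
$$D_\alpha[K_1:K_2]=\frac{1-\int f_{K_1}^{\alpha'}f_{K_2}^{1-\alpha'}dx}{\alpha'(1-\alpha')},\qquad ED_\alpha(K)=E_K\,D_\alpha[\hat K:K].$$
The cases $\alpha=\pm1$ are defined as limits, so $D_{-1}[K_1:K_2]=\int f_{K_1}\log(f_{K_1}/f_{K_2})dx$. We take $-1\le\alpha\le1$. The risk is then finite for $n\ge d+2$ (Section 4.1).

Section 2 states the main result, and Section 3 gives examples, including the curved counterexample. Appendix 1 contains the analytic part of the proof and Appendix 2 the algebraic part.

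We use the following notation. A symmetric matrix $A$ is identified with the form $x^tAx$. Matrices carry the inner product $\operatorname{tr}(A^tB)$ and its norm $|\cdot|$. We abbreviate "positive semidefinite" to p.s.d. For a subspace $V$, $I_V$ is the orthogonal projection onto $V$, and
$$L[V]=\{A\in L\mid \operatorname{ran}A\subset V\}.$$
We also regard $L[V]$ as a space of forms on $V$. For $g\in GL_d$, the space $L^g=g^tLg$ is *congruent* to $L$. We put $G(L)=\{g\mid L^g=L\}$ and call $L$ *homogeneous* if $G(L)$ is transitive on $L_+$.

## 2 Constant Risk of M.L.E. and Symmetry of the Model

For $K\in L_+$, let $A_1,\dots,A_p$ be an orthonormal basis of $K^{-1/2}LK^{-1/2}$. Put $\Omega=\sum_iA_i^2$ and
$$u=\sum_k\{\operatorname{tr}(\Omega A_k)\}^2,\qquad v=\sum_{i,j,k}\{\operatorname{tr}(A_iA_jA_k)\}^2,$$
$$w=\sum_{i,j}\{2\operatorname{tr}(A_i^2A_j^2)+\operatorname{tr}(A_iA_jA_iA_j)\}.$$
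The expansion in Corollary 1 of [20] takes the following form, which we rederive in Section 4.1:
$$\begin{aligned}ED_\alpha=\frac p{2n}+\frac1{24n^2}\Big[&8(9-6\alpha')u+8(10-8\alpha')v+12(\alpha'^2+\alpha'-3)w\\&-3\alpha'(1-\alpha')p(p+2)\Big]+o(n^{-2}).\end{aligned}\tag{2}$$
The polynomials in $\alpha'$ multiplying $u,v,w$ are linearly independent and have degree at most two. Hence, if the $n^{-2}$ term is free of $K$ for three values of $\alpha$, then $u,v,w$ are constant on $L_+$.

For $\alpha=-1$ we also use the higher terms. Let $\nu$ be the volume measure of the Fisher metric. As $s\to\infty$, Laplace's method gives
$$Z(s,K)=\Big(\frac s{2\pi}\Big)^{p/2}\int_{L_+}e^{-sD_{-1}[K':K]}\,d\nu(K')\sim1+\sum_{k\ge1}z_k\,s^{-k}.\tag{3}$$
Lemma 1 in Section 4.2 shows that a constant Kullback–Leibler risk makes every $z_k$ constant.

Let $\mathcal C$ be the class of all spaces $L$ with $L_+\neq\emptyset$ for which $u,w,z_1,z_2,\dots$ are constant on $L_+$. Each of these quantities is a polynomial in traces of products of the $A_i$. For $z_k$ this is seen in the coordinates $K'=K^{1/2}(I+\sum_i\theta_iA_i)K^{1/2}$. They are therefore continuous in $(L,K)$ and invariant under congruence. This gives the following property.

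**(C)** *The class $\mathcal C$ is invariant under congruence. A limit of members of $\mathcal C$ in the Grassmannian belongs to $\mathcal C$, provided that it contains a positive definite matrix.*

In Appendix 2 we prove that **every member of $\mathcal C$ is homogeneous**. This yields our main result.

**Theorem 1.** *For a linear concentration model the following conditions are equivalent.*

*(i) $ED_\alpha$ is constant on $L_+$ for every $\alpha\in[-1,1]$ and every $n\ge d+2$.*

*(ii) For $\alpha=-1$ and for two other values of $\alpha\in(-1,1]$, $ED_\alpha$ is constant on $L_+$ for infinitely many $n$.*

*(iii) $G(L)$ is transitive on $L_+$.*

*(iv) For some $K\in L_+$,*
$$\{X^tK+KX\mid X^tA+AX\in L\text{ for all }A\in L\}=L.$$

*Proof.* The implication (iii)⇒(i) follows from the equivariance of the m.l.e. and the invariance of the divergence; it is Lemma 1 of [20]. Clearly (i) implies (ii). By (2) and Lemma 1 below, (ii) implies $L\in\mathcal C$, and Section 5.4 then gives (iii).

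The left side in (iv) is the tangent space at $K$ of the orbit of $G(L)$, so (iii) implies (iv). Conversely, (iv) says that the orbit contains a Fisher ball of some radius $\epsilon$ around $K$. The group acts by isometries, so the orbit contains the $\epsilon$-ball around each of its points. It is thus open and closed in the connected set $L_+$. ∎

Condition (iv) is a rank condition on a linear system. Constancy of the risk can therefore be decided by linear algebra at one parameter value, without computing the m.l.e.

**Corollary 1.** *Under (ii), the joint distribution of the eigenvalues of $K^{-1}\hat K$ is free of $K$ for every $n\ge d$. In particular, so is the distribution of each loss $D_\alpha[\hat K:K]$.*

*Proof.* These eigenvalues are invariant under $G(L)$, and they determine the loss. ∎

**Corollary 2.** *If some group of bimeasurable bijections of $\mathbb R^d$ preserves $\mathcal P$ and acts transitively on it, then a group of linear maps does so.*

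*Proof.* Such a group gives (i), by Lemma 1 of [20]. ∎

## 3 Examples

*–Example 1–*

Let $L$ consist of the matrices that vanish at the non-edges of a graph. The group $G(L)$ is transitive exactly when the graph has no induced path or cycle on four vertices [10, 16]. By Theorem 1, these are exactly the graphs whose risk is constant for all $\alpha$ and $n$.

Now take any decomposable graph. Along a perfect ordering the model is a sequence of linear regressions, with $q_j$ regressors in the $j$th, and the m.l.e. is given by least squares. Put $\ell_j=E\log(\chi^2_{n-q_j}/n)$. Standard regression formulas give
$$ED_{-1}=-\frac12\sum_j\ell_j,\qquad ED_{1}=\frac12\sum_j\Big\{\frac{n(n-1)}{(n-q_j-1)(n-q_j-2)}-1+\ell_j\Big\}.$$
For the path on four vertices, both Kullback–Leibler risks are thus constant, although the model is not homogeneous. So "two other values" in (ii) cannot be replaced by "one other value". Theorem 1 also shows that, for this path, every risk with $|\alpha|<1$ depends on $K$ for all large $n$.

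*–Example 2–*

Let $K=(k_{ij})$ range over the symmetric $2\times2$ matrices, and put
$$L'=\{\operatorname{diag}(K,k_{11})\},\qquad L''=\{\operatorname{diag}(K,k_{11},k_{22})\}.$$
The two models have the same parameter cone. The triangular group of the plane extends to a transitive group for $L'$, so all its risks are constant.

In $L''$, the element with $k_{11}=k_{22}=0$ and $k_{12}=1$ annihilates the last two coordinate vectors, while no nonzero p.s.d. element does. By Lemmas 1 and 3, even the Kullback–Leibler risk of $L''$ is non-constant for all large $n$. Homogeneity of the parameter cone alone is therefore not enough.

*–Example 3–*

Theorem 1 does not extend to curved exponential families.

**Theorem 2.** *There is a compact connected real-analytic manifold $M\subset\mathbb R^{16}$ of dimension 14 such that the model $\{N_{16}(\theta,I)\mid\theta\in M\}$ has the following properties. For every $\alpha$ and $n$, the distribution of $D_\alpha[\hat\theta:\theta]$ is free of $\theta$. No group of transformations of the sample space acts transitively on the model.*

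*Proof.* Let $M$ be a compact connected hypersurface of the unit sphere with constant principal curvatures, and let $\xi(y)$ be its unit normal within the sphere. We use the following facts, due to Münzner [18].

- The parallel hypersurfaces $\{y\cos\tau+\xi(y)\sin\tau\mid y\in M\}$, for $\tau$ in an interval, foliate the sphere outside a null set. The nearest point of $M$ to the point displayed is $y$.
- They are level sets of a smooth function $f$ such that $|\nabla f|^2$ and $\Delta f$ are polynomials in $f$ of degrees two and one.

Ozeki and Takeuchi [19] found such an $M\subset S^{15}$ that is not an orbit of any subgroup of $O(16)$; see also [11]. We take this $M$.

A transformation preserving the model preserves $D_{-1}[\theta_1:\theta_2]=1-\langle\theta_1,\theta_2\rangle$. Hence it acts on $M$ as an orthogonal map, which proves the second assertion.

For the first we use an averaging property of such foliations (cf. [17]). Polynomials in $f$ of bounded degree form a $\Delta$-invariant space, so this space is spanned by spherical harmonics. By the Funk–Hecke formula,
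$$\int_{S^{15}}e^{\rho\langle\theta,z\rangle}k(f(z))\,dz$$
is a function of $f(\theta)$ for each polynomial $k$, and hence for each continuous $k$. Concentrating $k$ at one level, we see that
$$\Psi_\theta(a,b)=\int_Me^{\langle\theta,\,ay+b\xi(y)\rangle}dy$$
is free of $\theta\in M$ for $(a,b)$ in an open sector. Here we used that the Jacobian $J(a,b)$ of $(y,a,b)\mapsto ay+b\xi(y)$ does not depend on $y$, because the principal curvatures are constant. By analyticity, $\Psi_\theta(a,b)$ is free of $\theta$ for all $(a,b)$.

The m.l.e. is the point of $M$ nearest to the sample mean. Integrating over the sector gives
$$E_\theta e^{t\langle\hat\theta,\theta\rangle}=\Big(\frac n{2\pi}\Big)^{8}\int J(a,b)\,e^{-n(a^2+b^2+1)/2}\,\Psi_\theta(na+t,nb)\,da\,db.$$
Thus the law of $\langle\hat\theta,\theta\rangle$ is free of $\theta$. Every $D_\alpha[\hat\theta:\theta]$ is a function of this inner product. ∎

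## 4 Appendix 1

### 4.1 Expansion of the risk

By a congruence we may take $K=I$. Setting $A=I$ and $A=\hat K$ in (1) shows that the eigenvalues of $\hat K$ lie between $1/\operatorname{tr}S$ and $d\operatorname{tr}S^{-1}$. For each $|\alpha|\le1$, the loss is therefore at most a constant times $\operatorname{tr}S+\operatorname{tr}S^{-1}$. This variable has finite mean for $n\ge d+2$, and bounded second moment as $n\to\infty$.

The probability that $S$ leaves a fixed neighborhood of $I$ is exponentially small. By the Cauchy–Schwarz inequality, that event contributes nothing to an expansion in powers of $1/n$.

The statistics $(X^tA_iX-\operatorname{tr}A_i)/\sqrt2$ have identity covariance. Their third and fourth cumulant forms are
$$\kappa_3[A^3]=2\sqrt2\operatorname{tr}A^3,\qquad\kappa_4[A^4]=12\operatorname{tr}A^4.$$
Let $y$ be their sample mean and $\Lambda$ their cumulant function. The m.l.e. of the natural parameter is
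$$\hat\theta=y-\tfrac12\kappa_3[y^2]+\tfrac12\kappa_3[y,\kappa_3[y^2]]-\tfrac16\kappa_4[y^3]+O(|y|^4).$$
The integral defining $D_\alpha$ equals $\exp\{\Lambda(\alpha'\hat\theta)-\alpha'\Lambda(\hat\theta)\}$. Substitution gives
$$\begin{aligned}D_\alpha={}&\frac{|y|^2}2+\frac{\alpha'-2}6\kappa_3[y^3]+\frac{3-2\alpha'}8|\kappa_3[y^2]|^2\\&+\frac{\alpha'^2+\alpha'-3}{24}\kappa_4[y^4]-\frac{\alpha'(1-\alpha')}8|y|^4+O(|y|^5).\end{aligned}$$
We have $E|y|^2=p/n$. Up to $O(n^{-3})$, the expectations of $\kappa_3[y^3]$, $|\kappa_3[y^2]|^2$, $\kappa_4[y^4]$ and $|y|^4$ are $n^{-2}$ times $8v$, $8u+16v$, $12w$ and $p(p+2)$. This proves (2).

### 4.2 Volumes of Kullback–Leibler balls

Define $\pi(S)\in L^*$ by $\pi(S)(A)=\operatorname{tr}(AS)$. The mean map $K\mapsto\pi(K^{-1})$ is an analytic diffeomorphism from $L_+$ onto
$$\mathcal D=\{x\in L^*\mid x(P)>0\text{ for every nonzero p.s.d. }P\in L\}.$$
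Write $K(x)$ for its inverse, and put
$$D(x,K)=D_{-1}[K(x):K]=\tfrac12\{x(K)-d-\log\det K+\log\det K(x)\}.$$
This is an analytic function of $x$ with positive definite Hessian and compact sublevel sets. Its minimum is $0$, at $x_0=\pi(K^{-1})$.

In these coordinates $d\nu=h(x)dx$, where $h$ is analytic and $h(x)\le C|K(x)|^p$. On $\{D\le r\}$ we have $|K(x)|\le Ce^{2r}$ and $|x|\le C(1+r)$. So $\nu\{D\le r\}$ grows at most exponentially, and the integral (3) converges for large $s$.

**Lemma 1.** *If $ED_{-1}$ is constant on $L_+$ for infinitely many $n$, then every $z_k$ is constant.*

*Proof.* For large $n$, the characteristic function of $\pi(S)$ is integrable. The saddlepoint expansion [5] of its density under $K$ reads
$$\Big(\frac n{2\pi}\Big)^{p/2}e^{-nD(x,K)}h(x)\Big\{1+\sum_{j=1}^ka_j(x)n^{-j}+O(n^{-k-1})\Big\},$$
uniformly on compact subsets of $\mathcal D$. The smooth functions $a_j$ do not depend on $K$.

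Suppose that $a_j$ and $z_j$ are constant for $j<k$. Put $c_n=1+\sum_{1\le j<k}a_jn^{-j}$ and $z_0=1$. Integrate $1$ and $nD$ against the density. By Section 4.1 and Laplace's method,
$$1=c_n\sum_{j=0}^kz_jn^{-j}+a_k(x_0)n^{-k}+O(n^{-k-1}),$$
$$nED_{-1}=c_n\sum_{j=0}^k\Big(\frac p2+j\Big)z_jn^{-j}+\frac p2a_k(x_0)n^{-k}+O(n^{-k-1}).$$
Consequently
$$nED_{-1}-\frac p2=c_n\sum_{j=1}^kjz_jn^{-j}+O(n^{-k-1}).$$
Comparing two values of $K$ along the given sequence of $n$ shows that $z_k$ is constant. The first equation then shows that $a_k$ is constant, which completes the induction. ∎

**Lemma 2.** *If every $z_k$ is constant, then for large $n$ the density of $\pi(S)$ is proportional to $e^{-nD(x,K)}h(x)$. In particular it is smooth on $\mathcal D$.*

*Proof.* For a unit vector $\omega$, the function $\rho\mapsto\operatorname{sgn}(\rho)\sqrt{D(x_0+\rho\omega,K)}$ is analytic with positive derivative, and maps its interval of definition onto $\mathbb R$. Its inverse $\rho(t,\omega)$ is jointly analytic. Hence
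$$V(t,K)=\int_{S^{p-1}}\int_0^{\rho(t,\omega)}h(x_0+\rho\omega)\rho^{p-1}d\rho\,d\omega$$
is analytic on the whole $t$-axis. It equals $\nu\{D\le t^2\}$ for $t\ge0$.

By Watson's lemma, the $z_k$ determine the Taylor series of $V$ at $t=0$. So $V(t,K)$ is free of $K$, and therefore so is $Z(n,K)$. This says that
$$\int_{\mathcal D}e^{-nx(K)/2}\{\det K(x)\}^{-n/2}h(x)\,dx=C_n(\det K)^{-n/2}\qquad(K\in L_+).$$
On the other hand, $E_Ke^{-n\operatorname{tr}(AS)/2}=\{\det(K+A)/\det K\}^{-n/2}$. The claim follows from the uniqueness of Laplace transforms. ∎

### 4.3 Semidefinite elements of the model

The next proof adapts the localization argument of Atiyah, Bott and Gårding [3] for singularities of fundamental solutions.

**Lemma 3.** *If every $z_k$ is constant, then $L$ has the following property.*

**(P)** *For every nonzero $A\in L$ there is a nonzero p.s.d. $P\in L$ with $\ker P\supset\ker A$.*

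*Proof.* We may assume $I\in L$ and sample from $N_d(0,I)$, with $n$ large and even. Suppose that (P) fails for $A$. Put $W=\ker A$ and $k=\operatorname{rank}A$. No nonzero p.s.d. element of $L$ annihilates $W$, so $x_W=\pi(I_WSI_W)$ lies in $\mathcal D$ almost surely.

Choose $\chi\in C_c^\infty(\mathcal D)$ with $E\chi(x_W)\ne0$. Write $\chi(x)=\int_L\hat\chi(B)e^{inx(B)/2}dB$, where $\hat\chi$ decreases rapidly. Then
$$E\big[\chi(\pi(S))e^{in\lambda\operatorname{tr}(AS)/2}\big]=\int_L\hat\chi(B)\det(I-iB-i\lambda A)^{-n/2}dB.\tag{4}$$
By Lemma 2, the left side decays faster than any power of $\lambda$ as $\lambda\to\infty$.

On the right side,
$$\lambda^{-k}\det(I-iB-i\lambda A)\to c\det(I-iI_WBI_W),\qquad c\neq0.$$
The ordered eigenvalues of $B+\lambda A$ and $\lambda A$ differ by at most $|B|$. Hence
$$|\det(I-iB-i\lambda A)|\ge c'\lambda^k(1+|B|)^{-d},\qquad c'>0.$$
By dominated convergence, $\lambda^{kn/2}$ times (4) tends to $c^{-n/2}E\chi(x_W)\neq0$. This is a contradiction. ∎

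If $L$ has property (P), then so does every $L[V]$.

## 5 Appendix 2 – Proof of Homogeneity –

We degenerate a model to one with scalar diagonal blocks, and show that members of $\mathcal C$ of this form are homogeneous. A non-homogeneous member would produce a torus-invariant curve of non-homogeneous members ending at such a limit. We then exclude every such curve.

### 5.1 Frames and limits

Let $\mathbb R^d=V_1\oplus\dots\oplus V_r$ be an orthogonal decomposition. Write $d_i=\dim V_i$, $I_i=I_{V_i}$ and $x_i=I_ix$. Its *torus* is $T=\{\sum_it_iI_i\mid t_i>0\}$.

We say that the decomposition *splits* $L$ if $T\subset G(L)$. Equivalently, $L$ is the direct sum of its blocks $L_{ij}$. We regard an off-diagonal block $L_{ji}$ as a space of maps $B:V_i\to V_j$, corresponding to the forms $2\langle x_j,Bx_i\rangle$. A splitting is a *frame* if $L_{ii}=\mathbb RI_i$ for every $i$.

**Lemma 4.** *Suppose that $L$ has property (P) and a frame. If $i\ne j$ and $d_i\le d_j$, then $B^tB$ is scalar for every $B\in L_{ji}$. In particular, every nonzero element of $L_{ji}$ has full rank.*

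*Proof.* Suppose that $B\neq0$ is not injective. Then neither is $B^t$, and the kernel of $\langle x_j,Bx_i\rangle$ contains a nonzero vector of every block. A p.s.d. element of $L$ annihilating these vectors has zero diagonal blocks, so it vanishes. This contradicts (P). Hence nonzero elements of $L_{ji}$ are injective.

Suppose next that $B^tB$ is not scalar. Scale $B$ so that its least singular value is $1$, and let $B^tBy=y\neq0$. The form
$$A=|x_i|^2+|x_j|^2-2\langle x_j,Bx_i\rangle$$
is indefinite and annihilates $(y,By)$. If $\mu|x_i|^2+\lambda|x_j|^2-2\langle x_j,B'x_i\rangle\in L$ also annihilates this vector, then $B'y=\lambda By$. Injectivity gives $B'=\lambda B$, and then $\mu=\lambda$. So the form is $\lambda A$, which contradicts (P). ∎

We call $L_0$ a *torus limit* of $L$ if $L_0$ has a frame and lies in the closure of the orbit of $L$ under the torus of that frame.

**Lemma 5.** *Let $L\in\mathcal C$ be split, with $U$ one of the blocks. Let $P\in L[U]$ be nonzero, p.s.d. and singular on $U$. Write $U=R\oplus W$, where $R=\operatorname{ran}P$ and $W=U\cap\ker P$.*

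*(a) Under the substitution $x_R\mapsto tx_R$ with $t\to0$, the space $L$ converges to some $L'\in\mathcal C$. It is split by $R$, $W$ and the other blocks. Moreover $L'[R]=L[R]$, and $L'[W]$ is the space of $WW$-blocks of $L[U]$. The $RW$-block of $L'$ consists of the $RW$-blocks of those elements of $L[U]$ whose $WW$-block is zero.*

*(b) After a congruence, $L$ has a torus limit in $\mathcal C$ obtained by repeating this operation.*

*Proof.* The $RR$-, $RW$- and $WW$-blocks are multiplied by $t^2$, $t$ and $1$. The limit is spanned by the terms of lowest order in $t$, which gives the stated description. Each diagonal block of $L'$ contains a positive definite form, so $L'\in\mathcal C$ by (C).

Any diagonal block space of dimension at least two contains a nonzero singular p.s.d. form. We may therefore repeat the operation until all diagonal block spaces are one-dimensional. All the scalings belong to the final torus. A block-diagonal congruence, which commutes with this torus, turns the final splitting into a frame. ∎

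Starting from the trivial splitting, we see that every member of $\mathcal C$ has a torus limit after a congruence.

### 5.2 Models with two blocks

**Lemma 6.** *Let $L\in\mathcal C$ be split, with a block $U$ such that $\dim L[U]\ge2$. Suppose that for every $P$ as in Lemma 5, both $L'[R]$ and $L'[W]$ are one-dimensional. Then, after a congruence on $U$, the space $L[U]$ has a frame with two blocks.*

*Proof.* For each such $P$, Lemma 4 applied to $L'[U]$ gives the following fact.

(∗) An element of $L[U]$ with zero $WW$-block either is a multiple of $P$ or has an $RW$-block of full rank.

We first find a $P$ with $\dim R\le\dim W$. Take a plane in $L[U]$ through a positive definite form. Let $P$ and $Q$ span the two boundary rays of its p.s.d. cone, and normalize $P+Q=I_U$. Then $P$ has the eigenvalues $0$ and $1$. If it has no others, one of $P$ and $Q$ has rank at most $\frac12\dim U$, as required.

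Otherwise let $\mu\in(0,1)$ be an eigenvalue. The form $A=P-\mu I_U$ is singular and indefinite. By (P), there is a nonzero p.s.d. $P'$ whose kernel $W$ contains $\ker A$. The $WW$-block of $A$ is a multiple of a definite form and vanishes on $\ker A$, so it is zero. By (∗) for $P'$, the block $W\to R$ of $A$ has full rank. It also annihilates $\ker A$, so $\dim R<\dim W$.

Now fix a $P$ with $\dim R\le\dim W$. Normalize so that $P=I_R$ and all $WW$-blocks are scalar. An element with $WW$-block $I_W$ can be written
$$A=|x_W+Bx_R|^2+N(x_R).$$
We claim that $N$ is scalar.

If not, subtract a multiple of $P$ to make $N$ nonzero, singular and negative semidefinite. Then $A$ is indefinite, with kernel $\{(x_R,-Bx_R)\mid x_R\in\ker N\}$. Let $P'$ be the form supplied by (P). It is not a multiple of $P$, so we may scale its $WW$-block to $I_W$. The block $R\to W$ of $A-P'$ then annihilates $\ker N$. By (∗), $A-P'$ is a multiple of $P$, and this multiple is zero because it annihilates $\ker A$. Thus $A=P'$, which is impossible.

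The claim shows that $L[U]$ contains a form $|x_W+B_0x_R|^2$. After a shear we may assume $I_W\in L[U]$. If $A'=2\langle x_W,Bx_R\rangle+N'(x_R)$ belongs to $L[U]$, the claim applied to $I_W\pm A'$ shows that both $\pm N'-B^tB$ are scalar. Hence $N'$ is scalar, and $R,W$ is a frame. ∎

### 5.3 Extending the symmetries of two blocks

This is where we use the constancy of $u$ and $w$.

**Lemma 7.** *Let $L\in\mathcal C$ be split by $U,V_3,\dots,V_r$, with $L[V_e]=\mathbb RI_e$ for $e\ge3$. Suppose that $L[U]$ has a frame $V_1,V_2$. Then $L$ has a frame, and the elements of $G(L)$ acting only on $U$ are transitive on the positive definite forms in $L[U]$.*

*Proof.* Let $d_1\le d_2$ and $m=\dim L_{21}$. Let $\mathcal E_e\subset\operatorname{Hom}(U,V_e)$ be the off-diagonal blocks of $L$, and put $\mathcal E=\bigoplus_e\mathcal E_e$ and $q=\dim\mathcal E$.

If $g\in GL(U)$ preserves $L[U]$, then $L^g$ is obtained from $L$ by replacing $\mathcal E$ with $\mathcal Eg$. The values of $u$ and $w$ at $(L^g,I)$ do not depend on $g$.

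Take an orthonormal basis $E_1,\dots,E_q$ of $\mathcal Eg$ adapted to the blocks. The corresponding unit elements of $L^g$ are
$$\frac1{\sqrt2}\begin{pmatrix}0&E_i^t\\E_i&0\end{pmatrix}.$$
The matrix $\Omega$ is block diagonal, and its trace on each $V_e$ depends only on dimensions. Since $u$ is the squared norm of the projection of $\Omega$ onto $L^g$, we obtain
$$u=\text{const}+\Big|\Big(1+\frac m2\Big)\Big(\frac{I_1}{d_1}+\frac{I_2}{d_2}\Big)+\frac12\Pi\sum_iE_i^tE_i\Big|^2,\tag{5}$$
where $\Pi$ is the orthogonal projection onto $L[U]$.

*–Case A: $m\ge1$ and $d_1=d_2$–*

By Lemma 4, every traceless $A\in L[U]$ has scalar square. Hence $L[U]$ is closed under $AB+BA$, and $e^{tA}$ preserves $L[U]$. The positive definite forms of determinant one in $L[U]$, with the metric $\operatorname{tr}\{(K^{-1}dK)^2\}$, form a real hyperbolic space $\mathcal H$. Congruence by $e^{tA/2}$ is the hyperbolic translation along the geodesic $e^{tA}$.

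For an orthonormal basis $E_i$ of $\mathcal E$, define
$$\psi(K)=\log\det\big(\operatorname{tr}(E_iK^{-1}E_j^t)\big)_{i,j},\qquad K\in\mathcal H.$$
This is a function of the type studied by Kempf and Ness [15]. At $t=0$,
$$\frac d{dt}\psi(e^{tA})=-\operatorname{tr}\Big(A\sum_iE_i^tE_i\Big),\qquad\frac{d^2}{dt^2}\psi(e^{tA})=\sum_i\operatorname{dist}(E_iA,\mathcal E)^2.$$
The same formulas hold at any $K$ after congruence by $K^{-1/2}$. Thus $\psi$ is convex. If its Hessian vanishes in some direction, the translations along the geodesic in that direction preserve $L$. Also, $\operatorname{tr}\sum_iE_i^tE_i=q$ and $d_1=d_2$, so (5) says that $|\nabla\psi|$ is constant.

If this constant is zero, all translations preserve $L$.

Otherwise $\nabla\psi$ lies in the kernel of the Hessian. The gradient lines are then complete geodesics, and the translations along them preserve $L$. By convexity, the distance between two descending gradient trajectories does not increase. So they all have the same end at infinity, and every geodesic with this end is a gradient line. Place this end at $\infty$ in the upper half-space model. The translations obtained are all the dilations centered at boundary points, and these generate a transitive group.

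Together with the scalars on $U$, this proves transitivity. In either case some nonzero traceless $A\in L[U]$ satisfies $\mathcal EA\subset\mathcal E$. The traceless elements of $L[U]$ orthogonal to $A$ anticommute with it. Hence the two eigenspaces of $A$, together with $V_3,\dots,V_r$, form a frame of $L$.

*–Case B: $m=0$ or $d_1<d_2$–*

Diagonalize the quadratic form $E\mapsto|EI_2|^2$ on each $\mathcal E_e$. This gives an orthonormal basis
$$E_i=(\cos\theta_i\,C_i,\ \sin\theta_i\,\Phi_i),\qquad 0\le\theta_i\le\pi/2.$$
The maps $C_i$ on $V_1$ that occur are orthonormal, and so are the maps $\Phi_i$ on $V_2$. Call $i$ *mixed* if $0<\theta_i<\pi/2$, and then put $\lambda_i=\tan\theta_i$. The substitution $x_2\mapsto\tau x_2$ preserves $L[U]$. It replaces each mixed basis element by
$$E_i(\tau)=(1+\tau^2\lambda_i^2)^{-1/2}(C_i,\ \tau\lambda_i\Phi_i)$$
and leaves the other normalized basis elements unchanged.

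*Step 1. For every mixed $i$, $C_iC_i^t=\Phi_i\Phi_i^t$.*

The value of $w$ is a rational function of $\tau$. It is constant for $\tau>0$, so it has no poles. Fix one value $\lambda$ among the $\lambda_i$, and let $i,j$ range over the indices with this value. At $\tau=\sqrt{-1}/\lambda$, the numerator of $E_i(\tau)$ is $Z_i=(C_i,\sqrt{-1}\,\Phi_i)$. The matrices
$$Y_{ij}=Z_iZ_j^t=C_iC_j^t-\Phi_i\Phi_j^t$$
are real, and $Y_{ji}=Y_{ij}^t$. By the definition of $w$, the limit of $(1+\tau^2\lambda^2)^2w$ at this point is
$$\frac12\sum_{i,j}\operatorname{tr}\big(Y_{ii}Y_{jj}+Y_{ij}Y_{ji}+Y_{ij}^2\big)=\frac12\Big|\sum_iY_{ii}\Big|^2+\frac14\sum_{i,j}|Y_{ij}+Y_{ij}^t|^2.$$
This must vanish, so $Y_{ii}=0$.

*Step 2. If $V_1,\dots,V_r$ is a frame of $L$, then $\Phi M\in L_{e1}$ for all $\Phi\in L_{e2}$, $M\in L_{21}$ and $e\geq 3$.*

We may assume $d_1<d_2$. By Lemma 4 and polarization, the shear $g:x_2\mapsto x_2+Mx_1$ preserves $L[U]$. We have
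$$\mathcal E_eg=\{(C+\Phi M,\Phi)\mid C\in L_{e1},\ \Phi\in L_{e2}\}.$$
If the assertion fails for $M$, this space has a mixed index. Step 1 applied to $L^g$ then gives a nonzero $\Phi\in L_{e2}$ and a map $C\in\Phi M+L_{e1}$ such that $C\notin L_{e1}$ and $CC^t$ is a positive multiple of $\Phi\Phi^t$. By Lemma 4,
$$\min(d_e,d_2)=\operatorname{rank}\Phi=\operatorname{rank}C\le d_1<d_2.$$
So $d_e\le d_1$, and $\Phi\Phi^t$ and $CC^t$ are scalar. It follows that the indefinite form
$$A=|x_2-Mx_1-\Phi^tx_e|^2-|x_1+C^tx_e|^2$$
belongs to $L[V_1\oplus V_2\oplus V_e]$. We work in this space, where
$$\ker A=\{x_1=-C^tx_e,\ x_2=Mx_1+\Phi^tx_e\}.$$

No nonzero p.s.d. element with zero $(2,2)$-block annihilates $\ker A$. Such an element would have the form $\lambda|x_1|^2+2\langle x_e,C'x_1\rangle+\mu|x_e|^2$ with $C'=\lambda C\in L_{e1}$. This forces $\lambda=0$, then $C'=0$, then $\mu=0$.

By (P), there is therefore a p.s.d. $P$ with $(2,2)$-block $I_2$ that annihilates $\ker A$. The element $A-P$ is nonzero and has zero $(2,2)$-block. Its block $V_1\oplus V_e\to V_2$ annihilates $\{x_1=-C^tx_e\}$, so this block has rank at most $d_1<d_2$. Thus $A-P$ annihilates a nonzero vector of $V_2$ as well as $\ker A$. Applying (P) to $A-P$ gives an element of the kind just excluded. This proves Step 2.

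*Step 3. There are no mixed indices.*

As $\tau\to\infty$, we obtain a member $L'$ of $\mathcal C$ with frame $V_1,\dots,V_r$. Its block $L'_{e1}$ is spanned by the $C_i$ with $\theta_i=0$, and $L'_{e2}$ is spanned by all the $\Phi_i$ belonging to $\mathcal E_e$. Step 2 for $L'$ shows that $\Phi_iM$ is orthogonal to $C_i$ for every mixed $i$ and every $M\in L_{21}$.

Hence $\sum_iE_i(\tau)^tE_i(\tau)$ is orthogonal to $L_{21}$. With $s(\tau)=\sum_i|E_i(\tau)I_2|^2$, formula (5) becomes
$$u=\text{const}+\frac{(2+m+q-s)^2}{4d_1}+\frac{(2+m+s)^2}{4d_2}.$$
A mixed index would make $s(\tau)$ strictly increasing, and then $u$ could not be constant.

So $V_1,\dots,V_r$ is a frame of $L$. By Step 2, all the shears $x_2\mapsto x_2+Mx_1$ with $M\in L_{21}$ preserve $L$. Together with the scalings of $V_1$ and $V_2$, they are transitive on the positive definite forms in $L[U]$. ∎

**Lemma 8.** *A member of $\mathcal C$ that has a frame is homogeneous.*

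*Proof.* This is clear for one block. Otherwise apply Lemma 7 to each pair of blocks. The tangent space at $I$ of the orbit of $G(L)$ contains every $L[V_i\oplus V_j]$, so it equals $L$. Now use the implication (iv)⇒(iii), which was proved directly in Section 2. ∎

### 5.4 Completion of the proof

Suppose that $\mathcal C$ has a non-homogeneous member. Among all such members on $\mathbb R^d$ and all their torus limits, choose $L$ and $L_0$ so that the frame of $L_0$ has the largest possible number $r$ of blocks. Such a pair exists by Lemma 5. Let $T$ be the torus of this frame.

*–Normalization–*

The spaces complementary to $L_0^\perp$ are the graphs of the maps $\phi\in\operatorname{Hom}(L_0,L_0^\perp)$. They form an open $T$-invariant chart of the Grassmannian, which therefore contains $L$. The torus acts linearly on this chart. The component of $\phi$ from the $(k,l)$-block to the $(i,j)$-block has weight
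$$\varepsilon_i+\varepsilon_j-\varepsilon_k-\varepsilon_l,\tag{6}$$
where $\varepsilon_i=\log t_i$.

Let $\phi$ represent $L$. Since $0$ lies in the closure of its orbit, some element of $T$ contracts all its nonzero weight components. So there is a one-parameter subgroup $\lambda(t)$, $t>0$, with
$$\lambda(t)\phi=\sum_{a>0}t^a\phi_a,$$
where the sum is finite.

Let $\mathcal T$ be the tangent space at $L_0$ of its congruence orbit, and let $\mathcal S$ be a $T$-invariant complement. We may assume $\phi\in\mathcal S$, for the following reason.

Let $a$ be the least exponent for which $\phi_a$ has a nonzero $\mathcal T$-component. This component is induced by a matrix $X$ with $\lambda(t)^{-1}X\lambda(t)=t^aX$. Replacing $L$ by $L^{\exp(-X)}$ changes its $\lambda(t)$-translate by the congruence $\exp(-t^aX)$. This removes the component and otherwise changes only terms of higher order in $t$. There are finitely many possible exponents, so the procedure terminates. By Lemma 8, $L_0$ is homogeneous, so the resulting $\phi$ is not zero.

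*–Reduction to a curve–*

The weights occurring in $\phi$ generate a pointed polyhedral cone. Choose an extreme ray, and let $\phi'\ne0$ be the sum of the components of $\phi$ with weights on this ray. Some one-parameter subgroup of $T$ fixes these components and contracts all the others. Thus the graph $L_1$ of $\phi'$ is a limit of spaces congruent to $L$. It contains a positive definite matrix, because its $\lambda(t)$-translates converge to $L_0$. By (C), $L_1\in\mathcal C$.

We claim that $L_1$ is not homogeneous. Suppose it were. Then the spaces $K^{-1/2}L'K^{-1/2}$, with $L'$ congruent to $L_1$ and $K\in L'_+$, would form a single $O(d)$-orbit. This orbit is compact, so the limit $L_0$ would be congruent to $L_1$. The curve $\lambda(t)\phi'$ would then lie in the congruence orbit of $L_0$. That orbit is a locally closed submanifold, being an orbit of a real algebraic group. So the lowest nonzero term of the curve would belong to $\mathcal T\cap\mathcal S=\{0\}$, a contradiction.

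It remains to exclude $L_1$. By (6), the chosen ray is of one of two types.

*–First type: the ray of $\varepsilon_i-\varepsilon_k$–*

The space $L_1$ is invariant under the subtorus $t_i=t_k$. So it is split by $U=V_i\oplus V_k$ and the other $r-2$ blocks, whose diagonal block spaces are scalar. Also $\dim L_1[U]=\dim L_0[U]\ge2$.

The hypothesis of Lemma 6 holds for $U$. Otherwise Lemma 5 would give a torus limit of the non-homogeneous space $L_1$, up to congruence, with at least $r+1$ blocks. By Lemmas 6, 7 and 8, $L_1$ is homogeneous, which is a contradiction.

*–Second type: any other ray–*

Such a ray contains exactly one weight of the form (6). This weight determines the pairs $\{i,j\}$ and $\{k,l\}$, and they are disjoint. Put $U'=V_i+V_j$ and $U''=V_k+V_l$. Then
$$L_1=\{A+\phi'(A)\mid A\in L_0\},$$
where $\phi'(A)$ is a form on $U'$ that depends only on the $(k,l)$-block of $A$.

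Choose a p.s.d. $Q\in L_0[U'']$ with $\phi'(Q)\neq0$ as follows. If $k=l$, take $Q=I_k$. Otherwise let $d_k\le d_l$ and take $Q=|x_l-Bx_k|^2$ for a suitable $B$; this form belongs to $L_0$ by Lemma 4. In both cases, the only elements of $L_0[U'']$ that annihilate $\ker Q$ are the multiples of $Q$.

The coset $-\phi'(Q)+L_0[U']$ contains p.s.d. forms, since $I_{U'}\in L_0$. Let $N$ be one of least rank. It is not zero, because $\phi'(Q)\notin L_0$. No nonzero p.s.d. element of $L_0[U']$ annihilates $\ker N$, since subtracting a suitable multiple of it from $N$ would lower the rank.

Apply (P) to $Q-N\in L_1$. We obtain a nonzero p.s.d. $P\in L_1$ with range in $\operatorname{ran}N\oplus\operatorname{ran}Q$. Let $P'$ and $P''$ be its diagonal blocks on $U'$ and $U''$. The block of $P$ between $U'$ and $U''$ belongs to $L_1$ by itself, so $P'+P''\in L_1$.

By the choice of $Q$, we have $P''=cQ$ with $c\ge0$. Therefore
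$$P'+cN=P'+P''-c(Q-N)\in L_1[U']=L_0[U'].$$
This form is p.s.d. and annihilates $\ker N$, so it is zero. Hence $c=0$ and $P'=0$, which forces $P=0$, a contradiction.

Both types are impossible. So every member of $\mathcal C$ is homogeneous, and the proof of Theorem 1 is complete. ∎
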